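# Two rows are enough: a short proof of greedy correspondence recovery for unlabeled linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W$, in which both the selection matrix $\mathbf\Pi^*$ and the signal $\mathbf B^*$ are unknown. Zhang and Li proved that a row-by-row greedy estimator recovers $\mathbf\Pi^*$ at constant signal-to-noise ratio, even with a constant fraction of mismatched rows, when $\mathrm{srank}(\mathbf B^*)\gg\log^4 n$ and $n\gtrsim p\log^6 n$. Their proof uses an adaptive leave-one-out construction. We give a short, self-contained proof that uses one conditioning step and one elementary Gaussian tail bound. It needs only $\mathrm{srank}(\mathbf B^*)\gtrsim\log n$ and $n\gtrsim p\log n$. For permutation matrices, $n\gtrsim p$ suffices.

## 1 INTRODUCTION

The problem of re-pairing records whose links have been lost goes back to the study of broken samples [DeGroot and Goel, 1980], and it now arises in record linkage and de-anonymization. Its regression version is

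$$\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W,$$

where one observes $(\mathbf X,\mathbf Y)$ and must decide which row of $\mathbf X$ produced each row of $\mathbf Y$.

Zhang and Li [2023a] use $\mathbf X^\top\mathbf Y$ as a proxy for $\mathbf B^*$ and match each row by maximizing an inner product. Their main result, Theorem 4 of that paper, shows that this works at constant signal-to-noise ratio. The difficulty is that the proxy depends on the rows being compared, so each score is a polynomial of degree four in Gaussian variables.

A comparison, however, involves only two candidate rows of $\mathbf X$. Condition on these two rows and on the responses they produce. Apart from two small summands, the difference of the scores is then an inner product of two jointly Gaussian vectors. Its conditional mean is an exact multiple of the score difference seen by an oracle who knows $\mathbf B^*$, and a Chernoff bound controls its fluctuation.

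**Related work.** The proxy $\mathbf X^\top\mathbf Y$ comes from the one-step estimator of Zhang and Li [2020, 2023b]. The proof in Zhang and Li [2023a] splits the score difference into four terms. It decouples them through perturbed copies of the proxy, in which two to four rows are resampled, and then bounds the errors caused by the perturbation. The idea of isolating the two candidate rows is theirs. It also appears without resampling in their study of phase transitions [Zhang and Li, 2023c, Appendix B.1].

Similar scores occur in seeded matching. Niu et al. [2026] compare vectors of inner products with correctly matched seeds, in a model where the signal is a multiple of an orthogonal matrix. Araya et al. [2022] analyze one power iteration from a partly correct seed for correlated Wigner matrices.

Our tail bound is a convenient form of the classical inequality for Gaussian quadratic forms [Hanson and Wright, 1971, Laurent and Massart, 2000, Bechar, 2009]. We include its standard proof.

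**Our contribution** has two parts.

- We prove Theorem 4 of Zhang and Li [2023a] for all selection matrices, with no resampling, no estimate of the error of the proxy, and no separate treatment of the noise.
- The same argument gives explicit constants and weaker hypotheses (Table 1). In particular, it confirms their conjecture that the $\log^4 n$ requirement on the stable rank is an artifact of the analysis.

**Notations.** The $k$th rows of $\mathbf X,\mathbf Y,\mathbf W$, written as column vectors, are $x_k,y_k,w_k$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm OP}$. We set

$$r=\mathrm{srank}(\mathbf B^*)=\frac{\|\mathbf B^*\|_{\rm F}^2}{\|\mathbf B^*\|_{\rm OP}^2},\qquad \mathsf{SNR}=\frac{\|\mathbf B^*\|_{\rm F}^2}{m\sigma^2},\qquad \kappa=1+\frac1{\mathsf{SNR}}.$$

## 2 PROBLEM SETTING

The model is that of Zhang and Li [2023a]. Row by row, it reads

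$$y_k=\mathbf B^{*\top}x_{\pi^*(k)}+w_k,\qquad k=1,\dots,n,$$

where the vectors $x_k\sim\mathsf N(0,\mathbf I_p)$ and $w_k\sim\mathsf N(0,\sigma^2\mathbf I_m)$ are all independent. The nonzero matrix $\mathbf B^*\in\mathbb R^{p\times m}$ is fixed. So is the map $\pi^*$ from $\{1,\dots,n\}$ to itself, which need not be injective. Let

$$h=\#\{k:\pi^*(k)\ne k\},\qquad \mu=\max_\ell\#\{k:\pi^*(k)=\ell\}.$$

Thus $h$ counts the mismatched rows. We always have $\mu\le n$, and $\mu=1$ for a permutation.

Rescaling $\mathbf B^*$ and $\mathbf W$ together changes neither the estimators below nor $r$ and $\kappa$. We therefore assume $\|\mathbf B^*\|_{\rm F}=1$. Since $r\le\min(p,m)$, the common covariance $\mathbf\Sigma=\mathbf B^{*\top}\mathbf B^*+\sigma^2\mathbf I_m$ of the $y_k$ satisfies

$$\operatorname{tr}\mathbf\Sigma=\kappa,\qquad \|\mathbf\Sigma\|_{\rm OP}=\frac1r+\frac{\kappa-1}{m}\le\frac\kappa r. \tag{1}$$

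Table 1: Sufficient conditions for recovery with unknown $\mathbf B^*$, constant SNR and $h\le c_0n$.

| | $\mathbf\Pi^*$ | Design | $\mathrm{srank}(\mathbf B^*)$ | $n/p$ |
|---|---|---|---|---|
| Zhang and Li [2023a] | selection | Gaussian | $\gg\log^4n$ | $\gtrsim\log^6n$ |
| Zhang and Li [2023b] | permutation | sub-Gaussian | $\gg\log^4n$ | $\gg\log^3n\,\log^2(n^2p^3)$ |
| Corollary 4 | selection | Gaussian | $\gtrsim\log n$ | $\gtrsim\log n$ |
| Corollary 4 | permutation | Gaussian | $\gtrsim\log n$ | $\gtrsim1$ |

### 2.1 A GAUSSIAN TAIL BOUND

The following lemma is our only concentration tool. It allows any correlation between the two vectors, including $u=v$, and it allows degenerate covariances.

**Lemma 1.** *Let $u,v$ be jointly Gaussian vectors of the same dimension, and let $s,L,t>0$. Suppose that*

$$\mathbb Ev=0,\qquad \|\mathrm{Cov}(v)\|_{\rm OP}\le s^2,\qquad \mathbb E\|u\|^2\le L^2,\qquad \|\mathrm{Cov}(u)\|_{\rm OP}\le L^2/t.$$

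*Then $|\langle u,v\rangle-\mathbb E\langle u,v\rangle|\le5sL\sqrt t$ with probability at least $1-2e^{-t}$.*

*Proof.* By scaling, take $s=L=1$. Write $u=b+\mathbf Az$ and $v=\mathbf Cz$ with $z$ standard Gaussian. The hypotheses become

$$\|\mathbf C\|_{\rm OP}\le1,\qquad \|b\|^2+\|\mathbf A\|_{\rm F}^2\le1,\qquad \|\mathbf A\|_{\rm OP}\le t^{-1/2}.$$

Express $z$ in an orthonormal eigenbasis of the symmetric part of $\mathbf A^\top\mathbf C$. If $\lambda_\ell$ are the eigenvalues and $\beta_\ell$ are the coordinates of $\mathbf C^\top b$, then

$$Q:=\langle u,v\rangle-\mathbb E\langle u,v\rangle=\sum_\ell\big[\lambda_\ell(z_\ell^2-1)+\beta_\ell z_\ell\big].$$

Here $|\lambda_\ell|\le t^{-1/2}$ and $\sum_\ell(\lambda_\ell^2+\beta_\ell^2)\le\|\mathbf A\|_{\rm F}^2+\|b\|^2\le1$. For $|\lambda|\le1/4$ and real $\beta$, completing the square gives

$$\log\mathbb E\,e^{\lambda(z_1^2-1)+\beta z_1}=-\lambda-\tfrac12\log(1-2\lambda)+\frac{\beta^2}{2(1-2\lambda)}\le2\lambda^2+\beta^2.$$

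With $\theta=\sqrt t/4$, independence of the $z_\ell$ gives $\mathbb Ee^{\pm\theta Q}\le e^{2\theta^2}=e^{t/8}$. By Markov's inequality, $\mathbb P(\pm Q>5\sqrt t)\le e^{t/8-5t/4}\le e^{-t}$. ∎

## 3 ORACLE CASE ESTIMATOR

When $\mathbf B^*$ is known, the greedy rule matches row $i$ to the index $j$ maximizing $\langle y_i,\mathbf B^{*\top}x_j\rangle$. The correct index beats a competitor $j\ne\pi^*(i)$ by the margin

$$M_{ij}=\big\langle y_i,\ \mathbf B^{*\top}(x_{\pi^*(i)}-x_j)\big\rangle.$$

**Proposition 2.** *Let $t>0$ and $r\ge200\kappa t$. For each $i$ and each $j\ne\pi^*(i)$, we have $M_{ij}\ge1/2$ with probability at least $1-2e^{-t}$.*

*Proof.* The mean of $M_{ij}$ is $\|\mathbf B^*\|_{\rm F}^2=1$. By (1), Lemma 1 applies to $u=y_i$ and $v=\mathbf B^{*\top}(x_{\pi^*(i)}-x_j)$ with $L^2=\kappa$ and $s^2=2/r$. It bounds the deviation by $5\sqrt{2\kappa t/r}\le1/2$. ∎

## 4 NON-ORACLE CASE ESTIMATOR

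When $\mathbf B^*$ is unknown, Algorithm 2 of Zhang and Li [2023a] returns

$$\widehat\pi(i)=\operatorname*{argmax}_j\ \langle y_i,\mathbf Y^\top\mathbf Xx_j\rangle=\operatorname*{argmax}_j\ \sum_{k=1}^n\langle y_i,y_k\rangle\langle x_k,x_j\rangle. \tag{2}$$

### 4.1 MAIN RESULTS

**Theorem 3.** *Let $t>0$, and suppose that*

$$\mathrm{srank}(\mathbf B^*)\ge200\,\kappa t\qquad\text{and}\qquad n-h\ge100\,\kappa\sqrt{p(n+\mu t)}.$$

*Then, with probability at least $1-4n^2e^{-t}$, the unique maximizer in (2) is $\pi^*(i)$ for every row $i$.*

**Corollary 4.** *Fix $c>0$, $c_0\in(0,1)$ and $\gamma>0$. There is a constant $C$, depending only on these, with the following property. Suppose that $n\ge3$ and*

(i) $\mathrm{srank}(\mathbf B^*)\ge C\log n$, (ii) $n\ge Cp\log n$, (iii) $h\le c_0n$, (iv) $\mathsf{SNR}\ge c$.

*Then $\widehat\pi=\pi^*$ with probability at least $1-4n^{-\gamma}$. If $\mu\le n/\log n$, and in particular if $\pi^*$ is a permutation, (ii) may be replaced by $n\ge Cp$.*

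*Proof.* Take $t=(2+\gamma)\log n$. Then $n+\mu t$ is at most $(3+\gamma)n\log n$ in general, and at most $(3+\gamma)n$ when $\mu\le n/\log n$. In both cases the hypotheses of Theorem 3 hold with $C=10^4(3+\gamma)(1+1/c)^2/(1-c_0)^2$. ∎

**Comparison with prior work.** Theorem 4 of Zhang and Li [2023a] assumes (iii), (iv), $\mathrm{srank}(\mathbf B^*)\gg\log^4n$ and $n\gtrsim p\log^6n$. For large $n$ and $p$, it recovers a given row with failure probability $O(p^{-c_1}+n^{-c_3})$, where $c_1,c_3$ are positive constants. Its hypotheses imply (i) and (ii) for large $n$, so Corollary 4 with $\gamma>c_3$ contains it.

**Remark 5.** The scores in (2) are the entries of $\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top$. A permutation that picks the strict maximum of every row is the unique maximizer of $\langle\mathbf\Pi,\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top\rangle$ over permutation matrices. Hence, for permutations, Corollary 4 also covers the one-step estimator of Zhang and Li [2020, 2023b] under a Gaussian design. It gives recovery at constant SNR in the range $\log n\ll r\ll\log^4n$, where the latter paper requires polylogarithmic SNR.

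### 4.2 PROOF OF THEOREM 3

Put $\Delta=\kappa\sqrt{p(n+\mu t)}$, so that $n-h\ge100\Delta$. The proof has three stages.

**Stage I: row norms.** Apply Lemma 1 to $u=v=x_k$ with $(s^2,L^2)=(1,p)$, and to $u=v=y_k$ with $(s^2,L^2)=(\kappa/r,\kappa)$. Its hypotheses follow from (1) and $p\ge r\ge200t$. The deviation bounds are $5\sqrt{pt}\le p$ and $5\kappa\sqrt{t/r}\le\kappa$. Hence each of the $2n$ inequalities

$$\|x_k\|^2\le2p,\qquad\|y_k\|^2\le2\kappa\qquad(1\le k\le n) \tag{3}$$

fails with probability at most $2e^{-t}$.

**Stage II: conditioning on two rows.** Fix $i$ and $j\ne\pi^*(i)$, and set

$$d=x_{\pi^*(i)}-x_j,\qquad S=\{\pi^*(i),j\},\qquad T=\{k:\pi^*(k)\in S\}.$$

Note that $i\in T$ and $|T|\le2\mu$. In (2), the score of $\pi^*(i)$ minus the score of $j$ is

$$D_{ij}=\sum_{k=1}^nu_kv_k,\qquad u_k=\langle y_i,y_k\rangle,\qquad v_k=\langle x_k,d\rangle.$$

Let $\mathcal F$ be the $\sigma$-field generated by $(x_k)_{k\in S}$ and $(w_k)_{k\in T}$. It determines $d$ and every $y_k$ with $k\in T$, including $y_i$. The remaining rows of $\mathbf X$ and $\mathbf W$ are independent of $\mathcal F$, and so is every $y_k$ with $k\notin T$.

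Given $\mathcal F$, the vectors $u=(u_k)_{k\notin S}$ and $v=(v_k)_{k\notin S}$ are affine functions of the remaining rows. They are therefore conditionally jointly Gaussian, with $v\sim\mathsf N(0,\|d\|^2\mathbf I)$.

*The mean.* Let $k\notin S$. If $\pi^*(k)\ne k$, then $x_k$ is centered and independent of $(\mathcal F,y_k)$, so $\mathbb E[u_kv_k\mid\mathcal F]=0$. If $\pi^*(k)=k$, then $(x_k,y_k)$ is independent of $\mathcal F$ and $\mathbb E\,y_kx_k^\top=\mathbf B^{*\top}$, so $\mathbb E[u_kv_k\mid\mathcal F]=y_i^\top\mathbf B^{*\top}d=M_{ij}$. Thus

$$\mathbb E[\langle u,v\rangle\mid\mathcal F]=N M_{ij},\qquad N=\#\{k\notin S:\pi^*(k)=k\}\ge n-h-2.$$

*The fluctuation.* Let $G_{ij}\in\mathcal F$ be the event that (3) holds for the vectors $(x_k)_{k\in S}$ and $(y_k)_{k\in T}$. On $G_{ij}$ we have $\|d\|^2\le8p$, and the conditional law of $u$ has three properties.

- A coordinate with $k\in T$ is constant, and $u_k^2\le4\kappa^2$ by Cauchy–Schwarz.
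- A coordinate with $k\notin T$ is centered, with variance $y_i^\top\mathbf\Sigma y_i\le2\kappa^2/r\le2\kappa^2/t$.
- Coordinates with different values of $\pi^*(k)$ are independent. So the covariance matrix is block diagonal, with blocks of size at most $\mu$.

Summing the second moments, and bounding the norm of each block by its trace, gives

$$\mathbb E[\|u\|^2\mid\mathcal F]\le8\kappa^2\mu+\frac{2\kappa^2n}t,\qquad\|\mathrm{Cov}(u\mid\mathcal F)\|_{\rm OP}\le\frac{2\kappa^2\mu}t.$$

On $G_{ij}$, Lemma 1 therefore applies to the conditional law with $s^2=8p$ and $L^2=8\kappa^2(\mu+n/t)$. For these values $5sL\sqrt t=40\Delta$, so

$$\mathbb P\Big(G_{ij}\cap\big\{\langle u,v\rangle<NM_{ij}-40\Delta\big\}\Big)\le2e^{-t}. \tag{4}$$

**Stage III: the union bound.** Discard the $2n$ events on which an inequality in (3) fails. For each of the $n(n-1)$ pairs $(i,j)$, also discard the event in (4) and the event $M_{ij}<1/2$ of Proposition 2. These $2n^2$ events have total probability at most $4n^2e^{-t}$.

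On the remaining event, every $G_{ij}$ holds. By (3) and Cauchy–Schwarz, each of the two summands of $D_{ij}$ with $k\in S$ has absolute value at most $2\kappa\sqrt{2p}\sqrt{8p}=8\kappa p$. Consequently,

$$D_{ij}\ \ge\ \frac{n-h-2}2-40\Delta-16\kappa p\ \ge\ 10\Delta-17\kappa p.$$

Finally, $n\ge100\Delta\ge100\sqrt{pn}$ gives $\sqrt n\ge100\sqrt p$, and hence $\Delta\ge\kappa\sqrt{pn}\ge100\kappa p$. So $D_{ij}>0$ for every $i$ and every $j\ne\pi^*(i)$. ∎

## 5 CONCLUSION

The margin of the non-oracle estimator equals the oracle margin times the number of correctly matched rows, up to an error of order $\kappa\sqrt{p(n+\mu\log n)}$. Conditioning on the two candidate rows reduces this fact to a Chernoff bound for a Gaussian quadratic form. The recovery theorem of Zhang and Li follows, with logarithmic stable rank and, for permutations, a sample size linear in $p$. We have not tried to optimize the numerical constants.

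## References

Ernesto Araya, Guillaume Braun, and Hemant Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. arXiv:2204.04099, 2022.

Ikhlef Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.

Morris H. DeGroot and Prem K. Goel. Estimation of the correlation coefficient from a broken random sample. *The Annals of Statistics*, 8(2):264–278, 1980.

D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *The Annals of Mathematical Statistics*, 42(3):1079–1083, 1971.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

Xiaochun Niu, Tselil Schramm, and Jiaming Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

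Hang Zhang and Ping Li. Optimal estimator for unlabeled linear regression. In *Proceedings of the 37th International Conference on Machine Learning (ICML)*, pages 11153–11162, 2020.

Hang Zhang and Ping Li. Greed is good: correspondence recovery for unlabeled linear regression. In *Proceedings of the 39th Conference on Uncertainty in Artificial Intelligence (UAI)*, PMLR 216:2509–2518, 2023a.

Hang Zhang and Ping Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326, 2023b.

Hang Zhang and Ping Li. The phase transition phenomenon of shuffled regression. arXiv:2310.20438, 2023c.
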